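\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CSR}{\ensuremath{\mathsf{ConStR}}}
\newcommand{\CL}{\ensuremath{\mathsf{CL}}}
\newcommand{\Agt}{\mathbb{A}\mathrm{gt}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\act}{\mathrm{act}}
\newcommand{\Ring}{\mathrm{Ring}}
\newcommand{\on}{\mathsf{on}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\gx}{\mathsf{x}}
\newcommand{\gy}{\mathsf{y}}
\newcommand{\rep}[2]{[#1 \triangleright #2]}

\begin{document}

\title{The Number of Actions Needed for\\ Conditional Local Strategic Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least number of actions per agent with which a formula of Goranko and Ju's logic \CSR\ can be satisfied, taking the set of agents as part of the input. Polynomially many actions suffice for satisfiable formulae about cooperative ability, proactive ability, and reactive ability towards at most one agent. Once an agent may react to two others, doubly exponentially many can be necessary, and that many always suffice. We also give formulae over $6h$ agents that need exactly $2^{2^h}$ actions.

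Using these formulae we prove that it is 2NEXPTIME-complete to decide, given $\ell$ in binary, whether a formula has a model with at most $2^\ell$ actions per agent. Hardness holds for satisfiable formulae of modal depth one that use only the reactive operator, with coalitions of unbounded size, and even for distinguishing $2^\ell$ actions from $2^{2\ell}$. Without the reactive operator the problem is in NEXPTIME.
\end{abstract}

\section{Introduction}

A council of thirty-two members, seated in pairs at a round table, must adopt one of sixteen proposals by a single simultaneous ballot. Each pair opposes a different proposal. The rules are to give every member a conditional veto: if she gets to see the two ballots of the pair on her left, she can fill in her own so that the proposal she opposes fails, whatever the others do. Such rules exist. However, all of them let some member choose among at least $2^{256}$ different ballots.

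More generally, a list of conditional abilities is a specification for a game. We ask how many actions the agents need in order to meet such a specification, and how hard it is to find that number.

\paragraph{Related work and motivation.}
Goranko and Ju \cite{GJ} introduced \CSR\ as an extension of Coalition Logic \CL\ \cite{Pauly} with operators for cooperative, proactive and reactive ability. In their concluding remarks they announce a finite tree-model property, without a proof or a bound, and conjecture that satisfiability is PSPACE-complete. They also note that just one of their axiom schemes separates proactive from reactive ability. Our results show how small the finite models can be made, and that in this respect the two abilities are far apart.

Li and Ju \cite{LJ} prove completeness for two fragments of the logic of the cooperative operator. Naumov and Yuan \cite{NY} axiomatise an epistemic logic of reactive ability without conditions. Their canonical game has infinitely many actions: a reply carries an integer larger than those in the actions it answers. The closest finite model constructions are those of Mogavero, Murano, Perelli and Vardi \cite{MMPV12,MMPV17} for One-Goal Strategy Logic; see also \cite{MP} for the one-binding fragment of first-order logic. These works do not determine how many actions \CSR\ needs, or the cost of minimising that number.

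We borrow several devices. Flipping one bit around each potential cycle comes from \cite{MMPV12}. Giving a witness a colour absent from its truncated history comes from \cite{Rosati,BGO}. Selecting an outcome by a modular sum is standard for coalition logics \cite{Pauly,GvD}. Our rings are relatives of the tournaments of Erd\H{o}s \cite{Erdos}, and of the digraphs of large girth in which all small sets are dominated \cite{AHLNVW}.

\paragraph{Our contributions.}
Write $\act(\phi)$ for the least number of actions per agent in a model of $\phi$. The \emph{width} of $\phi$ is the size of the largest coalition that is reacted to in $\phi$.
\begin{enumerate}
\item We construct formulae over $6h$ agents with $\act=2^{2^h}$ exactly, and satisfiable formulae of width two and length $O(h)$ with $\act\ge 2^{2^h}$ (Theorem \ref{thm:lower}).
\item A satisfiable formula with $m\ge1$ strategic subformulae over $n$ agents needs at most $4m^2$ actions in width zero, $4m^2(n+1)$ in width one, and $4m^2\,2^{9n3^{n/3}}$ in any width (Theorem \ref{thm:upper}).
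\item Our main result is that deciding $\act(\phi)\le2^\ell$, for $\ell$ in binary, is 2NEXPTIME-complete, and remains hard when the only alternative is $\act(\phi)=2^{2\ell}$. In width at most one the problem is in NEXPTIME (Theorem \ref{thm:main}).
\end{enumerate}
The lower bounds need the number of agents to grow, since for a fixed set of agents $O(m^2)$ actions suffice by the second item. The hardness proof also uses unbounded width.

\paragraph{Structure of the paper.}
Section \ref{sec:prelim} fixes the definitions and Section \ref{sec:informal} explains the ideas informally. Section \ref{sec:lower} constructs formulae that need many actions, and Section \ref{sec:upper} constructs small models. Section \ref{sec:complexity} proves the main result. Section \ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Multi-agent game models.}
Let $\Agt$ be a set of $n\ge1$ agents. A \textbf{game form} over a set $S$ consists of non-empty, possibly infinite, action sets $X_a$ for $a\in\Agt$ and an outcome function $o:\prod_aX_a\to S$. The \textbf{joint actions} of $C\subseteq\Agt$ are the elements $x_C$ of $X_C=\prod_{a\in C}X_a$, and those of $\Agt$ are \textbf{profiles}. Joint actions of disjoint coalitions are combined by juxtaposition. We say that $x_C$ \textbf{forces} $P\subseteq S$ if $o(x)\in P$ for every profile $x$ extending $x_C$. A \textbf{game model} $\M$ has a set $S$ of states, a game form $g(s)$ over $S$ for each $s\in S$, and a valuation of the atoms.

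\paragraph{The logic \CSR.}
A \textbf{claim} has a type $\mathsf c$, $\alpha$ or $\beta$, two disjoint coalitions $A,B$, and two sets $P,Q\subseteq S$. It is true in a game form under the following conditions.
\begin{description}
\item[$\mathsf c$ (cooperative):] there are $x_A$ and $x_B$ such that $x_A$ forces $P$ and $x_Ax_B$ forces $Q$.
\item[$\alpha$ (proactive):] there is $x_B$ such that $x_Ax_B$ forces $Q$ for every $x_A$ that forces $P$.
\item[$\beta$ (reactive):] for every $x_A$ that forces $P$ there is $x_B$ such that $x_Ax_B$ forces $Q$.
\end{description}
The language \cite{GJ} adds to propositional logic the \textbf{strategic formulae}
\[
\langle A\rangle_{\mathsf c}(\phi;\langle B\rangle\psi),\qquad
[A]_\alpha(\phi;\langle B\rangle\psi),\qquad
[A]_\beta(\phi;\langle B\rangle\psi).
\]
Such a formula is true at $s$ if the corresponding claim is true in $g(s)$, where $P$ and $Q$ are the truth sets of $\phi$ and $\psi$. Goranko and Ju allow $A$ and $B$ to overlap, but replacing $B$ by $B\setminus A$ preserves their semantics. We abbreviate
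\[
\rep{A}{B}\psi:=[A]_\beta(\top;\langle B\rangle\psi),\qquad [B]\psi:=\rep{\emptyset}{B}\psi .
\]
The second is the operator of \CL. A formula is \textbf{simple} if it is a conjunction of formulae $\rep AB\psi$ with $\psi$ propositional. To give a model of a simple formula it is enough to give the action sets at one state and to say which atoms are true after each profile. The other states can have one action per agent.

\begin{definition}
The \textbf{action number} $\act(\phi)$ is the least $k$ such that $\phi$ is true at some state of a model in which every agent has at most $k$ actions at every state, or $\infty$ if there is no such $k$. The \textbf{width} of $\phi$ is the largest $|A|$ in a subformula $[A]_\beta(\cdots)$, or $0$ if there is none.
\end{definition}

A formula always comes with its set of agents. Its length $|\phi|$ counts each occurrence of an atom, agent or connective as one symbol. Logarithms are to base $2$.

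\begin{lemma}[Selection]\label{lem:select}
Let $\phi$ be true at a state $s$ of $\M$. For each state $u$, let $G_u$ be a game form over $S$ that agrees with $g(u)$ on the claims corresponding to the strategic subformulae of $\phi$. Then $\phi$ has a model with at most $2^{|\phi|}$ states, each having the action sets of some $G_u$.
\end{lemma}

\begin{proof}
Group the states by the subformulae of $\phi$ that they satisfy. Keep one representative of each group, including $s$, with its valuation. At a representative $u$ use $G_u$, replacing each outcome by its representative. By induction, each subformula keeps its truth value at each representative. Indeed, by the inductive hypothesis a joint action forces an argument of a strategic subformula in the new model exactly when it forces, in $G_u$, the truth set of that argument in $\M$.
\end{proof}

\section{Reactive ability with few actions: an informal discussion}\label{sec:informal}

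\subsection{Replies in a circle}

Suppose that each of several agents can secure something by replying to the previous one, in a circle, and that their goals cannot all hold together. Then no profile may consist of correct replies all the way round. If each agent replies to one other, a counter prevents this. If each replies to two, then an action has $2^h$ ancestors $h$ steps back, and it cannot be a descendant of all its own descendants. We will see that this costs about one bit per ancestor.

We can also add agents who announce the route of the circle, and let each replier see half of the announcement. The cost then becomes exactly one bit per ancestor.

\subsection{A shortage of actions as a disjunction}

Now divide the routes into two equal classes. With half the required number of bits, the agents can block either class. They cannot block both, so every model with few actions contains a circle of correct replies. The class of its route is a truth value, which the designer of the model can choose but cannot avoid choosing.

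If the repliers also see the actions of two further agents, we obtain one truth value for each pair of such actions. These values fill a table of doubly exponential size, in which we can write a computation.

\section{Formulae that need many actions}\label{sec:lower}

\subsection{Reply schemes}

Fix $h\ge1$, and let $t$ range over $\mathbb Z_{2h}$. A \textbf{route} is a word $c=c_0\cdots c_{2h-1}$ of bits. Its \textbf{window} at $t$ is $c[t]=c_tc_{t+1}\cdots c_{t+h-1}$, read cyclically.

\begin{definition}
A \textbf{reply scheme} consists of non-empty sets $X_t^0,X_t^1$ and functions $f_t$. For $z\in X_{t-1}^0\times X_{t-1}^1$ and $\omega\in\{0,1\}^h$, the value $f_t(z,\omega)$ lies in $X_t^i$, where $i$ is the first bit of $\omega$. A \textbf{loop with route $c$} is a family of pairs $z_t=(z_t^0,z_t^1)\in X_t^0\times X_t^1$ such that
\begin{equation}\label{eq:loop}
z_t^{c_t}=f_t(z_{t-1},c[t])\qquad\text{for all }t\in\mathbb Z_{2h}.
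\end{equation}
\end{definition}

The lower bound rests on the following fixed-point lemma.

\begin{lemma}\label{lem:entropy}
Let $I$ be a set of size $N\ge1$, and let $X_u,Y_v$ $(u,v\in I)$ be non-empty sets, each with fewer than $2^N$ elements. For any functions $F_v:\prod_uX_u\to Y_v$ and $G_u:\prod_vY_v\to X_u$ there are $u,v\in I$ and tuples $x,y$ with $y_v=F_v(x)$ and $x_u=G_u(y)$.
\end{lemma}

\begin{proof}
Given probability distributions $\mu_u$ on $X_u$ and $\nu_v$ on $Y_v$, let $\xi$ and $\upsilon$ be random tuples with independent coordinates having these distributions. Replace each $\mu_u$ by the distribution of $G_u(\upsilon)$, and each $\nu_v$ by that of $F_v(\xi)$. This defines a continuous self-map of a product of simplices. Take a fixed point, which exists by Brouwer's theorem.

Suppose that the conclusion fails. Then for all $u,v$ the sets
\[
R=\{(x_u,F_v(x)):x\in\textstyle\prod_{u'}X_{u'}\},\qquad
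R'=\{(G_u(y),y_v):y\in\textstyle\prod_{v'}Y_{v'}\}
\]
are disjoint. So their measures $r,r'$ under $\mu_u\otimes\nu_v$ satisfy $rr'\le1/4$.

The pair $(\xi_u,F_v(\xi))$ lies in $R$ and has marginals $\mu_u,\nu_v$. Its mutual information is its relative entropy with respect to $\mu_u\otimes\nu_v$, which is at least $\log(1/r)$ by Jensen's inequality. The same holds for $(G_u(\upsilon),\upsilon_v)$ and $r'$. Therefore
\begin{equation}\label{eq:two}
\mathrm I(\xi_u;F_v(\xi))+\mathrm I(\upsilon_v;G_u(\upsilon))\ge2 .
\end{equation}
Since the $\xi_u$ are independent, the chain rule gives
\[
\sum_u\mathrm I(\xi_u;F_v(\xi))\le\mathrm I(\xi;F_v(\xi))\le\log|Y_v|<N .
\]
Likewise $\sum_v\mathrm I(\upsilon_v;G_u(\upsilon))<N$. Summing \eqref{eq:two} over all $u,v$ yields $2N^2<2N^2$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:loop}
A reply scheme whose sets all have fewer than $2^{2^h}$ elements has a loop.
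\end{lemma}

\begin{proof}
Let $I=\{0,1\}^h$. Put $X_u=X_0^i$ and $Y_v=X_h^j$, where $i$ and $j$ are the first bits of $u$ and $v$. Given $v\in I$ and $x\in\prod_uX_u$, define $x_w$ for the words $w$ shorter than $h$ by
\[
x_w=f_t\big((x_{0w},x_{1w}),\omega\big),
\]
where $t=h-|w|$ and $\omega$ consists of the first $h$ bits of $wv$. Let $F_v(x)\in Y_v$ be the value at the empty word. Define $G_u(y)$ in the same way, using $f_{h+t}$ in place of $f_t$ and $wu$ in place of $wv$.

Take $u,v,x,y$ from Lemma \ref{lem:entropy}, and put $c=uv$. For $1\le t\le h$ let
\[
z_{t-1}=(x_{0w},x_{1w}),\qquad z_{h+t-1}=(y_{0w'},y_{1w'}),
\]
where $w$ and $w'$ are the suffixes of $u$ and $v$ of length $h-t$. For $t\ne0,h$, equation \eqref{eq:loop} is an instance of the recursion. For $t=h$ it says $y_v=F_v(x)$, and for $t=0$ it says $x_u=G_u(y)$.
\end{proof}

Call a set $E$ of routes \textbf{$\ell$-sparse} if, for every $t$ and $\omega$, at most $\ell$ routes $c\in E$ have $c[t]=\omega$. The set of all routes is $2^h$-sparse. Every window covers exactly one of the positions $0$ and $h$, so the sets
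\[
E_\varepsilon=\{c: c_0\oplus c_h=\varepsilon\},\qquad \varepsilon\in\{0,1\},
\]
are $2^{h-1}$-sparse.

\begin{lemma}\label{lem:block}
For every $\ell$-sparse set $E$ there is a reply scheme with all $X_t^i=\{0,1\}^\ell$ that has no loop with route in $E$.
\end{lemma}

\begin{proof}
For each $t$, give every $c\in E$ a position $\iota_t(c)\in\{1,\dots,\ell\}$ so that routes with the same window at $t$ get different positions. For each $c\in E$ with $c[t]=\omega$, let bit $\iota_t(c)$ of $f_t(z,\omega)$ be bit $\iota_{t-1}(c)$ of $z^{c_{t-1}}$, negated if $t=0$. Set the remaining bits to $0$.

In a loop with route $c\in E$, bit $\iota_t(c)$ of $z_t^{c_t}$ would change exactly once as $t$ goes round $\mathbb Z_{2h}$. This is impossible.
\end{proof}

\subsection{The ring formulae}

A \textbf{ring} has $6h$ agents: \textbf{carriers} $a_t^0,a_t^1$ and \textbf{selectors} $d_t$. It uses atoms $p_t,q_t$. Put $W_t=\{a_t^0,a_t^1\}$ and $D_t=\{d_t,\dots,d_{t+h-1}\}$, and write $q_t^1=q_t$, $q_t^0=\neg q_t$. For a coalition $C$ disjoint from the ring, define
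\[
\Ring(C)=\bigwedge_t\ \bigwedge_{i\in\{0,1\}}\Big([d_t]q_t^i\ \land\ \rep{C\cup W_{t-1}\cup D_t}{a_t^i}(q_t^i\to p_t)\Big).
\]
Let $\on=\bigwedge_tp_t$ and $\val=\neg(q_0\leftrightarrow q_h)$.

\begin{lemma}\label{lem:ring}\
\begin{enumerate}
\item Let $\Ring(C)$ hold at a state where each carrier has fewer than $2^{2^h}$ actions. Then for every $\zeta\in X_C$ there is a joint action $\pi$ of the ring such that $\zeta\pi$ forces $\on\land\val$ or forces $\on\land\neg\val$.
\item Let action sets for the agents outside the ring be given, together with an $\ell$-sparse set $E(\zeta)$ for each $\zeta\in X_C$. One can give each carrier $2^\ell$ actions and each selector two, and specify the atoms $p_t,q_t$ after each profile, so that $\Ring(C)$ holds and the following is true. If $\on$ holds after a profile extending $\zeta$, then the truth values of the $q_t$ form a route outside $E(\zeta)$.
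\end{enumerate}
\end{lemma}

\begin{proof}
1. Fix actions $\delta_t^i$ of $d_t$ forcing $q_t^i$. Let $X_t^i$ be the action set of $a_t^i$. For $\omega=c_t\cdots c_{t+h-1}$, let $f_t(z,\omega)$ be an action of $a_t^{c_t}$ that forces $q_t^{c_t}\to p_t$ together with $\zeta$, $z$ and $\delta_t^{c_t},\dots,\delta_{t+h-1}^{c_{t+h-1}}$. By Lemma \ref{lem:loop} there is a loop $(z_t)$, with route $c$ say. Let $\pi$ consist of all the $z_t$ and $\delta_t^{c_t}$. Then $\zeta\pi$ forces every $q_t^{c_t}$, and hence every $p_t$.

2. The carriers play strings in $\{0,1\}^\ell$ and the selectors play bits. Let $f^\zeta$ be the scheme given by Lemma \ref{lem:block} for $E(\zeta)$. Suppose that $C$ plays $\zeta$, each $W_t$ plays $z_t$, and the selectors play $c$. Make $q_t$ true iff $c_t=1$, and make $p_t$ true iff $z_t^{c_t}=f_t^\zeta(z_{t-1},c[t])$.

If $c_t=i$, then $a_t^i$ can force $p_t$ in reply to $C\cup W_{t-1}\cup D_t$. If $c_t\ne i$, then $q_t^i$ is false. So $\Ring(C)$ holds. Finally, $\on$ is true only when $(z_t)$ is a loop of $f^\zeta$ with route $c$.
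\end{proof}

\begin{theorem}\label{thm:lower}
For every $h\ge1$ the following hold.
\begin{enumerate}
\item The simple formula $\Theta_h=\Ring(\emptyset)\land[\emptyset]\neg\on$, over $6h$ agents and of length $O(h^2)$, has $\act(\Theta_h)=2^{2^h}$.
\item The simple formula $\Theta'_h=\bigwedge_{t,i}\rep{W_{t-1}}{a_t^i}p_t\land[\emptyset]\neg\on$, over $4h$ agents, has width two and length $O(h)$. It is satisfiable, and $\act(\Theta'_h)\ge2^{2^h}$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Lemma \ref{lem:ring}(1) gives the lower bound. Lemma \ref{lem:ring}(2), for the set of all routes, gives the upper bound.

2. For satisfiability use integer keys, as in \cite{NY}. All agents play natural numbers, and $p_t$ is true iff the larger number played by $W_t$ exceeds the larger number played by $W_{t-1}$. This cannot happen for every $t$.

In any model, the replies that force the $p_t$ form a reply scheme that depends only on the first bit of the window. A loop would be a profile after which $\on$ holds. So Lemma \ref{lem:loop} gives the bound.
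\end{proof}

The council of the introduction is $\Theta'_8$, with $p_t$ read as ``proposal $t$ fails''.

\section{Small models for \CSR}\label{sec:upper}

\subsection{Stamp systems}

We first replace the integer keys by a finite set.

\begin{definition}
A \textbf{stamp system of width $\rho$} is a finite non-empty set $T$ with a relation ``$\eta$ \textbf{answers} $\eta_A$'' between stamps $\eta\in T$ and tuples $\eta_A\in T^A$, for coalitions with $1\le|A|\le\rho$. A \textbf{link} of $\eta_C\in T^C$ is a pair $(A,b)$ with $A\subseteq C$ and $b\in C\setminus A$ such that $\eta_b$ answers the restriction of $\eta_C$ to $A$. We require:
\begin{description}
\item[(S1)] Every $\eta_A$ with $1\le|A|\le\rho$ has an answer.
\item[(S2)] For every $\eta_C$, the arcs $a\to b$, for links $(A,b)$ and $a\in A$, form no directed cycle.
\item[(S3)] Every $\eta_C$ can be extended to any agent $a\notin C$ so that no link $(A,b)$ has $a\in A$.
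\end{description}
\end{definition}

\begin{lemma}\label{lem:stamps}
There are stamp systems of width $0$ and size $1$, of width $1$ and size $n+1$, and of width $n$ and size at most $2^{9n3^{n/3}}$.
\end{lemma}

\begin{proof}
Width $0$ is trivial. For width $1$ take $T=\mathbb Z_{n+1}$, where $\eta+1$ answers $\eta$. A cycle has length at most $n$, which gives (S2). For (S3) we must avoid at most $n-1$ values.

For width $n$, take $K=\lfloor3^{n/3+1}\rfloor$ colours. For $U\subseteq\Agt$, a \emph{$U$-history} is a tree $\eta=(\kappa,A,(\eta_a)_{a\in A})$, where $\kappa$ is a colour, $A\subseteq U$ may be empty, and each child $\eta_a$ is a $(U\setminus A)$-history. Its restriction to $U'\subseteq U$ is the $U'$-history
\[
\eta|U'=\big(\kappa,\ A\cap U',\ (\eta_a|(U'\setminus A))_{a\in A\cap U'}\big).
\]
By induction, $\eta|U=\eta$ and $(\eta|U')|U''=\eta|U''$.

A $U$-history has at most $3\cdot3^{|U|/3}-1$ nodes. This is clear for $A=\emptyset$. For $|A|=j\ge1$, induction bounds the number by $1+j(3\cdot3^{(|U|-j)/3}-1)$. For $j\ge2$ use $j\le3^{j/3}$, and for $j=1$ use $3(3^{1/3}-1)>1$.

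Let $T$ be the set of $\Agt$-histories. Each has fewer than $K$ nodes and is determined by the self-delimiting list of its labels $(\kappa,A)$ in preorder. Since $\log K\le2n$, we get $|T|\le(K2^n)^K\le2^{9n3^{n/3}}$. Let $\eta$ answer $(\eta_a)_{a\in A}$ iff
\[
\eta=\big(\kappa,\ A,\ (\eta_a|(\Agt\setminus A))_{a\in A}\big)
\]
and $\kappa$ occurs nowhere below the root.

(S1) There are more colours than nodes.

(S2) Suppose that $b_0\leftarrow b_1\leftarrow\dots\leftarrow b_L=b_0$ is a shortest cycle, and let $(A_i,b_i)$ be a link with $b_{i+1}\in A_i$. Put $U_i=\Agt\setminus\bigcup_{j<i}A_j$. Then $b_{i+1}\in U_i$, because $b_{i+1}\in A_j$ with $j<i$ would give a shorter cycle. Hence $\eta_{b_{i+1}}|U_{i+1}$ is a child of $\eta_{b_i}|U_i$. So $\eta_{b_0}|U_L$ is a proper subtree of $\eta_{b_0}$ with the same root colour. This contradicts the fact that $\eta_{b_0}$ is an answer.

(S3) The case $C=\emptyset$ is trivial. Otherwise give $a$ an answer to $\eta_C$. A link $(A,b)$ with $a\in A$ would then create a cycle $a\to b\to a$.
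\end{proof}

\subsection{Compressing a game form}

\begin{lemma}\label{lem:compress}
Let $G$ be a game form over $S$, and let $m\ge1$ claims be given, those of type $\beta$ having $|A|\le\rho$. Let $T$ be a stamp system of width $\rho$. Then some game form $G'$ over $S$, with at most $4m^2|T|$ actions per agent, agrees with $G$ on these claims.
\end{lemma}

\begin{proof}
We write $x$ for actions in $G$ and $y$ for actions in $G'$.

\smallskip\noindent\textbf{Rules.}
A \emph{rule} is a triple $(A,B,R)$ with $A\cap B=\emptyset$ and $R\subseteq X_A\times X_B$, such that every $x_A$ is related to some $x_B$. Its \emph{players} are the members of $B$. If $A=\emptyset$, we view $R$ as a subset of $X_B$. According to its truth value in $G$, a claim with data $A,B,P,Q$ contributes the following rules.
\begin{itemize}
\item True $\mathsf c$: $(\emptyset,A,\{x_A\})$ and $(\emptyset,B,\{x_B\})$, for fixed witnesses $x_A,x_B$.
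\item False $\mathsf c$: none.
\item True $\alpha$: $(\emptyset,B,\{x_B\})$, for a fixed witness $x_B$.
\item False $\alpha$: $(\emptyset,A,R)$, where $R$ is the non-empty set of all $x_A$ that force $P$.
\item True $\beta$: $(A,B,R)$, where $R$ contains $(x_A,x_B)$ iff $x_A$ does not force $P$ or $x_Ax_B$ forces $Q$.
\item False $\beta$: $(\emptyset,A,\{x_A\})$, for a fixed counterexample $x_A$.
\end{itemize}
Rules without players impose no constraint and are discarded. Each agent is a player in at most $m$ rules.

\smallskip\noindent\textbf{The new game form.}
List the sets occurring in the claims as $P_0,\dots,P_{r-1}$, with $r\le2m$. An action of $a$ in $G'$ names at most one rule in which $a$ is a player, and carries a stamp and a number in $\mathbb Z_r$. There are at most $(m+1)r|T|\le4m^2|T|$ such actions.

A rule $(A,B,R)$ is \emph{active} in $y_C$ if $A\cup B\subseteq C$, all its players name it, and either $A=\emptyset$ or $(A,b)$ is a link of the stamps for every $b\in B$. Let $\Delta(y_C)$ be the set of those $x_C$ that satisfy the relations of all active rules.

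This set is non-empty. Indeed, active rules have disjoint sets of players. Say that one active rule precedes another if one of its players belongs to the first component of the other. A cycle of this relation would violate (S2). So we can choose arbitrary actions for the agents who play in no active rule, and then satisfy the rules in order.

For a profile $y$ whose numbers sum to $j$, choose $\delta(y)\in\Delta(y)$, with $o(\delta(y))\notin P_j$ if possible. The outcome of $y$ is $o(\delta(y))$. Put $\Delta^*(y)=\{\delta(y)\}$ for profiles, and $\Delta^*(y_C)=\Delta(y_C)$ for $C\ne\Agt$. We use three facts.
\begin{enumerate}
\item[(a)] If $y_{C'}$ is a restriction of $y_C$, then members of $\Delta^*(y_C)$ restrict to members of $\Delta^*(y_{C'})$. This holds because active rules stay active in extensions.
\item[(b)] Stamps for any further agents can be added to $y_C$ so that every newly active rule has a player outside $C$. To see this, add the stamps one at a time by (S3). In particular, if the new agents name no rule, then no rule becomes active.
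\item[(c)] $y_C$ forces $P_j$ iff every member of $\Delta^*(y_C)$ forces $P_j$.
\end{enumerate}
In (c), the implication from right to left follows from (a), and the converse is immediate for profiles. Suppose that $C\ne\Agt$ and that a member of $\Delta(y_C)$ extends to a profile $x$ with $o(x)\notin P_j$. By (b), extend $y_C$ to a profile $y$ with no new active rule, choosing the numbers to sum to $j$. Then $x\in\Delta(y)$, so the outcome of $y$ lies outside $P_j$. This proves (c).

By (a) and (c), we also have:
\begin{enumerate}
\item[(d)] If $y_A$ forces $P_j$ and $x_Ax_B\in\Delta^*(y_Ay_B)$, then $x_A$ forces $P_j$.
\end{enumerate}

\smallskip\noindent\textbf{(Case $\mathsf c$)}
If the claim is true, let $y_A$ and $y_B$ name its two rules. Then $\Delta^*(y_A)=\{x_A\}$ and $\Delta^*(y_Ay_B)=\{x_Ax_B\}$, and (c) applies.

If it is false, let $y_A$ force $P$ and let $y_B$ be arbitrary. By (d), no member of $\Delta^*(y_Ay_B)$ forces $Q$. By (c), neither does $y_Ay_B$.

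\smallskip\noindent\textbf{(Case $\alpha$)}
If the claim is true, let $y_B$ name its rule. For any $y_A$ forcing $P$, each member of $\Delta^*(y_Ay_B)$ consists of the witness $x_B$ and, by (d), an $x_A$ forcing $P$. So it forces $Q$, and (c) applies.

Suppose that the claim is false. If $A=\emptyset$, then the empty joint action forces $P$ and no $x_B$ forces $Q$, and (c) transfers both facts to $G'$. Otherwise, given $y_B$, pick $x_B\in\Delta(y_B)$. There is a profile $x$ extending $x_B$ such that $x_A$ forces $P$ and $o(x)\notin Q$. Extend $y_B$ by (b) to a profile $y$ in which the members of $A$ name the rule of the claim, the other new agents name nothing, and the numbers sum to the index of $Q$. That rule is the only newly active one, so $x\in\Delta(y)$ and the outcome of $y$ lies outside $Q$. Also, $y_A$ forces $P$ by (c). Thus $y_B$ is not a witness in $G'$.

\smallskip\noindent\textbf{(Case $\beta$)}
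If the claim is true, let $y_A$ force $P$. Let the members of $B$ name its rule, with stamps that answer those of $y_A$ if $A\ne\emptyset$. Each $x_Ax_B\in\Delta^*(y_Ay_B)$ satisfies $R$, and $x_A$ forces $P$ by (d). So $x_Ax_B$ forces $Q$, and (c) applies.

If it is false, let $y_A$ name its rule. Then $y_A$ forces $P$ by (c). For any $y_B$, the members of $\Delta^*(y_Ay_B)$ extend the counterexample $x_A$ and so do not force $Q$. By (c), neither does $y_Ay_B$.
\end{proof}

\begin{theorem}\label{thm:upper}
A satisfiable formula $\phi$ over $n$ agents, with $m\ge1$ strategic subformulae, has a model with at most $2^{|\phi|}$ states in which each agent has at most
\[
\begin{array}{ll}
4m^2 & \text{actions, if $\phi$ has width $0$;}\\[2pt]
4m^2(n+1) & \text{actions, if $\phi$ has width $1$;}\\[2pt]
4m^2\,2^{9n3^{n/3}} & \text{actions, in general.}
\end{array}
\]
\end{theorem}

\begin{proof}
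Apply Lemmas \ref{lem:stamps} and \ref{lem:compress} at every state of a model, and then apply Lemma \ref{lem:select}.
\end{proof}

Unfolding this model up to the modal depth of $\phi$, with self-loops at the leaves, gives a finite tree model with the same bound on actions. By Theorem \ref{thm:lower}(2), the dependence on $n$ is doubly exponential in every width from two onwards. Width zero includes all formulae built from the cooperative and proactive operators.

\section{The complexity of minimising the number of actions}\label{sec:complexity}

The problem \textsc{Actions} takes a set of agents, a formula $\phi$ and a number $\ell$ in binary, and asks whether $\act(\phi)\le2^\ell$. In other words, it asks whether actions of $\ell$ bits suffice.

\begin{theorem}\label{thm:main}\
\begin{enumerate}
\item \textsc{Actions} is 2NEXPTIME-complete under polynomial-time many-one reductions. It remains hard when $\phi$ is simple and it is promised that $\act(\phi)\le2^\ell$ or $\act(\phi)=2^{2\ell}$.
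\item For formulae of width at most one, \textsc{Actions} is in NEXPTIME.
\end{enumerate}
\end{theorem}

\subsection{Tilings}

A \textbf{tile system} is a finite set $\mathcal T$ with binary relations $\mathrm{Hor},\mathrm{Ver}$ and a tile $\tau_0$. A \textbf{tiling} is a map $\tau:\mathbb N^2\to\mathcal T$ with $\tau(0,0)=\tau_0$ in which horizontally and vertically consecutive tiles are related by $\mathrm{Hor}$ and $\mathrm{Ver}$, respectively. We need the following form of the classical encoding of computations (cf.\ \cite{BGG}).

\begin{lemma}\label{lem:tiles}
For every language $\mathcal L$ in 2NEXPTIME, one can compute in polynomial time from a word $w$ a tile system and a number $h\ge1$ in unary with the following properties, where $k=2^{2^{h-1}}$. If $w\notin\mathcal L$, there is no tiling. If $w\in\mathcal L$, there is a tiling that satisfies $\tau(x,y)=\tau(\min(x,k-1),\min(y,k-1))$ for all $x,y$.
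\end{lemma}

\begin{proof}
Take a nondeterministic one-tape machine for $\mathcal L$ whose computations on $w$ all halt within $N=2^{2^{f(|w|)}}$ steps, for a polynomial $f$ with $f(|w|)\ge|w|$. Cell $0$ permanently holds a marker $\rhd$, which occurs nowhere else and from which the head never moves left. The accepting state has no transitions.

Tiles are quadruples (left, bottom, right, top) of colours, and adjacent edges must match. The initial tiles are $(\#_j,\#,\#_{j+1},\gamma_j)$ for $0\le j\le|w|$, where $\gamma_0$ is the pair of the initial state and $\rhd$, and $\gamma_j=w_j$ for $j\ge1$. We add $(\#_{|w|+1},\#,\#_{|w|+1},\text{blank})$, and let $\tau_0$ be the tile with $j=0$. The other tiles are:
\begin{itemize}
\item $(\cdot,\gamma,\cdot,\gamma)$, where $\gamma$ is a symbol or a pair of the accepting state and a symbol;
\item $(\cdot,(p,\gamma),\overrightarrow{p'},\gamma')$ or $(\overleftarrow{p'},(p,\gamma),\cdot,\gamma')$, for each transition from $(p,\gamma)$ to $(p',\gamma')$ that moves right or left, respectively;
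\item $(\cdot,\gamma,\overleftarrow{p},(p,\gamma))$ for each state $p$ and symbol $\gamma$, and $(\overrightarrow{p},\gamma,\cdot,(p,\gamma))$ if $\gamma\ne\rhd$.
\end{itemize}
The top colours of row $0$ spell the initial configuration. Each later row performs one step or repeats an accepting configuration, and a rejecting configuration admits no next row. So a tiling exists iff $w\in\mathcal L$. In a tiling, all rows from $N+1$ onwards coincide, and so do all columns from $N+1$ onwards. Take $h=f(|w|)+2$, so that $k=N^2\ge N+2$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Membership.}
By Lemma \ref{lem:select} with $G_u=g(u)$, it suffices to guess a model with at most $2^{|\phi|}$ states and $2^\ell$ actions per agent. Its outcome tables have at most $2^{|\phi|+\ell n}$ entries, which is doubly exponential in the input. The formula can be evaluated in time polynomial in this number. In width at most one, Theorem \ref{thm:upper} lets us replace $2^\ell$ by $\min(2^\ell,4m^2(n+1))$, and the tables have exponential size.

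\medskip\noindent\textbf{The reduction.}
Take the tile system and $h$ from Lemma \ref{lem:tiles}. Put $\ell=2^{h-1}$ and $k=2^\ell$, so that $k^2=2^{2^h}$. Fix a surjection from $\{0,1\}^\lambda$ onto $\mathcal T$, with $\lambda=\lceil\log|\mathcal T|\rceil$, so that every string of $\lambda$ bits codes a tile.

There are four \emph{grid agents} $\gx_0,\gx_1,\gy_0,\gy_1$. For each $i,j\in\{0,1\}$ and $e\in\{1,\dots,\lambda\}$ there is a ring with parameter $h$, with its own agents and atoms, indicated by the superscript $ije$. Let $T_{ij}$ denote the tile coded by the truth values of $\val^{ij1},\dots,\val^{ij\lambda}$. With five more atoms, the condition
\begin{align*}
\chi={}&(\mathsf{origin}\to T_{00}=\tau_0)\\
&\land\bigwedge_{i,j}\Big(\big(\mathsf{east}_i\to\mathrm{Hor}(T_{ij},T_{1-i,j})\big)\land\big(\mathsf{north}_j\to\mathrm{Ver}(T_{ij},T_{i,1-j})\big)\Big)
\end{align*}
can be written as a propositional formula of polynomial length. Define
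\begin{align*}
\Psi={}&\bigwedge_{i,j,e}\Ring^{ije}(\{\gx_i,\gy_j\})\ \land\ [\emptyset]\Big(\bigwedge_{i,j,e}\on^{ije}\to\chi\Big)\ \land\ [\{\gx_0,\gy_0\}]\mathsf{origin}\\
&\land\ \bigwedge_i\rep{\gx_i}{\gx_{1-i}}\mathsf{east}_i\ \land\ \bigwedge_j\rep{\gy_j}{\gy_{1-j}}\mathsf{north}_j .
\end{align*}
This formula is simple, and $\Psi$ and $\ell$ are computable in polynomial time. The following three steps complete the proof.

\medskip\noindent\textbf{Step 1: always $\act(\Psi)\le k^2$.}
Give each grid agent one action, and make the five new atoms always true. Apply Lemma \ref{lem:ring}(2) to every ring, with the set of all routes. No $\on^{ije}$ is ever true, so $\Psi$ holds.

\medskip\noindent\textbf{Step 2: if $w\in\mathcal L$, then $\act(\Psi)\le k$.}
Let $\tau$ be the tiling from Lemma \ref{lem:tiles}, and fix a code for each tile. The grid agents play numbers in $\{0,\dots,k-1\}$. Write $x^+=\min(x+1,k-1)$. Make $\mathsf{origin}$ true iff $\gx_0$ and $\gy_0$ play $0$. Make $\mathsf{east}_i$ true iff $\gx_{1-i}$ plays $x^+$, where $x$ is the action of $\gx_i$. Define $\mathsf{north}_j$ in the same way for $\gy_j$ and $\gy_{1-j}$.

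For the ring $ije$ and $\zeta=(x,y)$, let $\varepsilon$ be bit $e$ of the code of $\tau(x,y)$. Apply Lemma \ref{lem:ring}(2) with the $\ell$-sparse set $E(\zeta)=E_{1-\varepsilon}$. The carriers have $k$ actions, and whenever $\on^{ije}$ is true, $\val^{ije}$ has truth value $\varepsilon$.

Thus, if all the $\on^{ije}$ are true, then each $T_{ij}$ is the tile of $\tau$ at the position played by $\gx_i$ and $\gy_j$. Since $\tau(x^+,y)=\tau(x+1,y)$ and $\tau(x,y^+)=\tau(x,y+1)$, the condition $\chi$ holds. So $\Psi$ holds.

\medskip\noindent\textbf{Step 3: if $\act(\Psi)<k^2$, then $w\in\mathcal L$.}
Take a state satisfying $\Psi$ at which every agent has fewer than $k^2$ actions. Let $x$ and $y$ be actions of $\gx_i$ and $\gy_j$. By Lemma \ref{lem:ring}(1), each ring $ije$ has a joint action $\pi^{ije}(x,y)$ which, together with $x$ and $y$, forces $\on^{ije}$ and forces a truth value of $\val^{ije}$. Fix these joint actions, and let $\tau_{ij}(x,y)$ be the tile coded by the $\lambda$ forced values.

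Choose actions $x_0,y_0$ of $\gx_0,\gy_0$ that force $\mathsf{origin}$. Recursively, choose an action $x_{r+1}$ of $\gx_{(r+1)\bmod2}$ such that $x_rx_{r+1}$ forces $\mathsf{east}_{r\bmod2}$. Choose $y_1,y_2,\dots$ in the same way for the atoms $\mathsf{north}_j$. Define
\[
\tau(r,r')=\tau_{r\bmod2,\;r'\bmod2}(x_r,y_{r'}).
\]
Given $r,r'$, let the four grid agents play $x_r,x_{r+1},y_{r'},y_{r'+1}$, and let each ring $ije$ play $\pi^{ije}$ for the actions of $\gx_i$ and $\gy_j$. The rings are pairwise disjoint, so this is a profile. After it, every $\on^{ije}$ is true, and hence so is $\chi$.

The four tiles $T_{ij}$ are the values of $\tau$ on $\{r,r+1\}\times\{r',r'+1\}$. The atoms $\mathsf{east}_{r\bmod2}$ and $\mathsf{north}_{r'\bmod2}$ are true, and so is $\mathsf{origin}$ if $r=r'=0$. Therefore $\tau(r,r')$ matches its right and upper neighbours, and $\tau(0,0)=\tau_0$. So $\tau$ is a tiling, and $w\in\mathcal L$.
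\end{proof}

\subsection{Some consequences}

\begin{corollary}
The following hold without any complexity-theoretic assumption.
\begin{enumerate}
\item No exponential-time algorithm outputs, for every satisfiable simple $\phi$ with $\act(\phi)\ge2$, a number $L$ with $\log\act(\phi)\le L<2\log\act(\phi)$.
\item \textsc{Actions} for simple formulae does not reduce in polynomial time to \textsc{Actions} for formulae built from the cooperative and proactive operators.
\end{enumerate}
\end{corollary}

\begin{proof}
For the formula $\Psi$ above, $L<2\ell$ holds iff $w\in\mathcal L$. So the first statement follows from $\text{EXPTIME}\ne\text{2NEXPTIME}$. The second follows from $\text{NEXPTIME}\ne\text{2NEXPTIME}$, an instance of the nondeterministic time hierarchy theorem \cite{SFM}.
\end{proof}

\textit{Remark.}
For propositional $\psi$, the formula $\rep AB\psi$ is a next-time sentence of One-Goal Strategy Logic \cite{MMPV12}. That logic uses one action set for all agents, which we can arrange by duplicating actions. Hence Theorem \ref{thm:lower} and the hardness in Theorem \ref{thm:main} hold for its next-time fragment as well.

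\section{Concluding remarks: open problems}\label{sec:end}

The finite model property of \CSR\ holds with doubly exponentially many actions, and reactive ability towards two agents already requires that many. We leave the following questions open.
\begin{enumerate}
\item For satisfiable formulae of linear length over $n=4h$ agents, the worst-case number of bits per action lies between $2^{n/4}$ and $O(n3^{n/3})$. We have not determined the base of this exponential.
\item The reduction uses unbounded width, because Lemma \ref{lem:block} needs the carriers to see the selectors. Is \textsc{Actions} 2NEXPTIME-hard in width two?
\item Is $\log\act(\phi)$ equally hard to approximate within every constant factor?
\item Our results concern the size of models, and they neither prove nor refute the PSPACE conjecture of \cite{GJ}. They do show that, when the number of agents is unbounded, a polynomial-space procedure cannot write down the actions of a model, let alone minimise their number unless $\text{PSPACE}=\text{2NEXPTIME}$, which is false.
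\end{enumerate}

\end{document}
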